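\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\setlist[itemize]{noitemsep}

\title{Riemannian SGD Convergence by Cutoff Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem behind the Goodness-of-Fit Autoencoder of Palmer, Chi, Aguiar and Bi. The theorem concerns stochastic gradient descent with a retraction on a Riemannian manifold: if the iterates stay in a compact set and the stochastic gradients have bounded second moments, then almost surely the cost converges and its gradient tends to zero. We show that any $C^2$ function of the iterates converges once its drift is removed, and we apply this fact twice. Applied to the cost, it shows that only a finite time is spent where the gradient is large. Applied to a cutoff function, it shows that this region is eventually left for good. The proof needs no geodesics, no truncation of the noise and no analysis of excursions, and it asks for one derivative fewer than the original statement.
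\end{abstract}

\section{Introduction}\label{sec:intro}

Riemannian stochastic gradient descent (SGD) seeks a critical point of a cost $C$ on a manifold. Each iteration takes a noisy gradient step in the tangent space and returns to the manifold through a map called a \textit{retraction}. Extending the Euclidean analysis of \citet{bottou1998}, \citet{bonnabel2013} proved almost sure (a.s.) convergence when the iterates $w_t$ stay in a compact set and the stochastic gradients are uniformly bounded. \citet{xu2025} and \citet{wu2026} weakened the geometric and smoothness requirements, still with bounded stochastic gradients. Boundedness is unsuitable for losses built from normality tests, whose gradients have singularities. For this reason \citet[Theorem~6]{palmer2023} replaced it with a bound on the second moment. That theorem, on which their training guarantee rests, is the subject of this paper.

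The usual proofs first establish $\sum_t\gamma_t\|\nabla C(w_t)\|^2<\infty$, where $\gamma_t$ is the step size. This makes the gradient small along a subsequence, and more work is needed to reach the whole sequence. One approach is a second martingale analysis, this time of $\|\nabla C(w_t)\|^2$ \citep{bottou1998,bonnabel2013,palmer2023}. Another, in Euclidean space, estimates the excursions of the gradient between two levels \citep{bertsekas2000,orabona2020,li2022}. Alternatively, one can compare the iterates with the gradient flow \citep{shah2017,karimi2022}. On a manifold with unbounded noise there are three obstacles: (a) a Taylor expansion is local, while a step can be arbitrarily long; (b) noise vectors at different times lie in different tangent spaces and cannot be added; and (c) rare returns to a region of large gradient must be excluded.

\textbf{Our Contributions:}
We remove each obstacle with an argument of a few lines. The complete proof is Appendix~\ref{sec:proofs}.
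\begin{itemize}[leftmargin=*]
\item We note that a quadratic Taylor bound holds for every step that starts and ends in the compact set, whatever its length (Sec.~\ref{sec:local}). The noise therefore never has to be truncated.
\item We deduce one convergence statement, valid for every real-valued $C^2$ test function (Sec.~\ref{sec:global}). It is the only martingale argument in the proof, and it adds only scalars.
\item We obtain the theorem by taking as test functions the cost and a smooth cutoff (Sec.~\ref{sec:main}). The cutoff replaces both the analysis of $\|\nabla C\|^2$ and the excursion estimates.
\end{itemize}

\section{Preliminaries for Riemannian SGD}\label{sec:prelim}

\textbf{Background.} Let $\M$ be a smooth finite-dimensional Riemannian manifold with tangent bundle $\T\M$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\nabla$ for the Riemannian inner product, norm and gradient. A $C^2$ retraction is a $C^2$ map $R:\T\M\to\M$ whose restriction $R_w$ to each tangent space $\T_w\M$ satisfies $R_w(0)=w$ and $DR_w(0)=\mathrm{id}$ \citep{absil2008}.

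\textbf{The Iteration.} Let $z_0,z_1,\ldots$ be independent copies of a random variable $\zeta$, independent of the starting point $w_0$. Let $H(z,w)\in\T_w\M$ be jointly measurable, with $\E H(\zeta,w)=\nabla C(w)$ for every $w$. Given deterministic step sizes $\gamma_t>0$, Riemannian SGD is
\begin{equation}\label{eq:sgd}
w_{t+1}=R_{w_t}(-\gamma_t h_t),\qquad h_t=H(z_t,w_t).
\end{equation}
We work under two conditions.
\begin{itemize}[leftmargin=*]
\item \textbf{(A1) Step sizes:} $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.
\item \textbf{(A2) Compactness and moments:} all $w_t$ lie in a compact set $K$, and there is a constant $A$ with $\E\|H(\zeta,w)\|^2\le A^2$ for all $w\in K$.
\end{itemize}
Put $\F_t=\sigma(w_0,z_0,\ldots,z_{t-1})$. The point $w_t$ is $\F_t$-measurable and $z_t$ is independent of $\F_t$. Integrating over $z_t$ first thus gives, for every $C^1$ function $f$,
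\begin{equation}\label{eq:noise}
\E\|h_t\|^2\le A^2,\qquad
\E\big[\langle\nabla f(w_t),h_t\rangle\,\big|\,\F_t\big]=\langle\nabla f,\nabla C\rangle(w_t).
\end{equation}

\textbf{Two Textbook Facts.} Apart from calculus and basic integration, we use only the following.
\begin{itemize}[leftmargin=*]
\item \textbf{(F1)} If $\xi_0,\xi_1,\ldots$ are real martingale differences with $\sum_t\E\xi_t^2<\infty$, then $\sum_t\xi_t$ converges a.s. \citep[Sec.~12.1]{williams1991}.
\item \textbf{(F2)} If $E\subset U\subset\M$ with $E$ closed and $U$ open, there is a smooth function on $\M$ that equals $1$ on $E$ and has support in $U$ \citep[Proposition~2.25]{lee2013}. We call it a \textit{cutoff}.
\end{itemize}

\section{Test Functions: From One Step to the Whole Trajectory}\label{sec:test}

We observe the iterates only through real-valued functions $f(w_t)$. This viewpoint is familiar from martingale problems \citep{stroock1979} and from the study of occupation measures in stochastic approximation \citep{bianchi2021}.

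\subsection{A Local View: Steps of Any Length}\label{sec:local}

\begin{restatable}{proposition}{propstep}\label{prop:step}
Let $R$ be a $C^2$ retraction, $K\subset\M$ compact and $f\in C^2(\M)$. There is a constant $L$ such that
\[
|f(R_w(v))-f(w)-\langle\nabla f(w),v\rangle|\le L\|v\|^2
\]
whenever $w\in K$, $v\in\T_w\M$ and $R_w(v)\in K$.
\end{restatable}

For short steps this is Taylor's formula in the vector space $\T_w\M$, as in \citet[Lemma~3.1]{wu2026}. For long steps it holds because the left side grows at most linearly in $\|v\|$. The split into short and long steps is borrowed from \citet{boumal2019}, who use it for deterministic methods on compact submanifolds of Euclidean space. Under (A2), the proposition covers every step of \eqref{eq:sgd}.

\subsection{A Global View: Convergence up to the Drift}\label{sec:global}

\begin{restatable}{proposition}{propdrift}\label{prop:drift}
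Let $w_t$ follow \eqref{eq:sgd} with a $C^2$ retraction, and assume (A1) and (A2). For each $f\in C^2(\M)$, the sequence
\[
S_t(f)=f(w_t)+\sum_{s<t}\gamma_s\langle\nabla f,\nabla C\rangle(w_s)
\]
converges a.s.\ to a finite limit.
\end{restatable}

Each increment of $S_t(f)$ is a martingale difference plus a Taylor remainder. For $f=C$ this decomposition is standard; see, e.g., \citet[Lemma~3.4]{wu2026}. What matters here is that it holds for functions $f$ that the algorithm has no tendency to decrease.

\section{Convergence of Riemannian SGD}\label{sec:main}

Regard $\gamma_t$ as the duration of step $t$. With $f=C$, Proposition~\ref{prop:drift} shows that the total time spent in $\{\|\nabla C\|>\varepsilon\}$ is finite. A cutoff supported in that set drifts only during this finite time, so its values along the trajectory converge. They vanish infinitely often, so their limit is zero. This leads to the main result.

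\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $\M$ be a Riemannian manifold with a $C^2$ retraction, let $C\in C^2(\M)$, and let $w_t$ follow \eqref{eq:sgd}. Under (A1) and (A2), almost surely $C(w_t)$ converges and $\|\nabla C(w_t)\|\to0$.
\end{restatable}

Theorem~6 of \citet{palmer2023} is the special case in which $C\in C^3(\M)$ and $\M$ is connected with injectivity radius bounded away from zero. For bounded stochastic gradients, it was already known that neither the third derivative nor the injectivity radius is needed \citep{xu2025,wu2026}. Appendix~\ref{sec:variants} records some variants of the hypotheses; the proof of Theorem~\ref{thm:main} does not depend on it.

\textbf{Comparison with the Original Proof.} \citet{palmer2023} first treat the exponential map. They restrict each step to the event that it is shorter than the injectivity radius and estimate the resulting bias. They then use a corrected supermartingale, uniform integrability, the Borel--Cantelli lemma and Doob's decomposition. The estimates are repeated for $\|\nabla C\|^2$, and both parts are finally transferred to a general retraction. Proposition~\ref{prop:step} makes the truncation and the transfer unnecessary, and Proposition~\ref{prop:drift} removes the repetition.

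\textbf{Comparison with Excursion Arguments.} The Euclidean proofs of \citet{orabona2020} and \citet{li2022} sum the noise vectors and use Lipschitz continuity of $\nabla C$ to control its variation over selected time intervals. Carrying them to $\M$ would require a way to compare tangent spaces, as well as control of the retraction error. The cutoff argument selects no intervals and uses only the continuity of $\nabla C$.

The nearest precedent we know for the cutoff is the confinement argument of \citet{bottou1998} and \citet[Theorem~3]{bonnabel2013}. There, a smooth function that vanishes on a ball is shown to tend to zero along the iterates, under an assumption that gives its drift a sign. The drift of our cutoff need not have a sign, and is summable because of where it is supported.

\section{Conclusion}\label{sec:conclusion}

We proved the convergence theorem of \citet{palmer2023} from one Taylor bound, one square-integrable martingale and a cutoff function. Unbounded noise costs a single extra line, the long-step case of Proposition~\ref{prop:step}. The passage from a subsequence to the whole sequence needs no further probabilistic estimate.

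\appendix

\section{Proofs}\label{sec:proofs}

For the test function $f$ under consideration, put $a=\max_K|f|$ and $b=\max_K\|\nabla f\|$.

\subsection{Proof of Proposition \ref{prop:step}.}
\propstep*
\begin{proof}
The function $f\circ R$ is $C^2$ on $\T\M$. Hence $\|D^2(f\circ R_w)(v)\|$ is bounded by some $c$ on the compact set $\{(w,v):w\in K,\ \|v\|\le1\}$. At $v=0$, the function $f\circ R_w$ has value $f(w)$ and gradient $\nabla f(w)$. So if $\|v\|\le1$, Taylor's formula bounds the left side by $c\|v\|^2/2$.

If $\|v\|>1$, the left side is at most $2a+b\|v\|\le(2a+b)\|v\|^2$, since both $w$ and $R_w(v)$ lie in $K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:drift}.}
\propdrift*
\begin{proof}
Let $Y_t=\langle\nabla f(w_t),h_t\rangle$. By \eqref{eq:noise}, $S_{t+1}(f)-S_t(f)=r_t+\xi_t$, where
\[
r_t=f(w_{t+1})-f(w_t)+\gamma_tY_t,\qquad
\xi_t=\gamma_t\big(\E[Y_t\,|\,\F_t]-Y_t\big).
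\]
Proposition~\ref{prop:step} with $v=-\gamma_th_t$ gives $\E|r_t|\le LA^2\gamma_t^2$. Thus $\sum_t|r_t|$ has finite mean and is finite a.s. The $\xi_t$ are martingale differences with $\E\xi_t^2\le\gamma_t^2\,\E Y_t^2\le b^2A^2\gamma_t^2$, so $\sum_t\xi_t$ converges a.s.\ by (F1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}
\thmmain*
\begin{proof}
By Proposition~\ref{prop:drift},
\[
S_t(C)=C(w_t)+\sum_{s<t}\gamma_s\|\nabla C(w_s)\|^2
\]
converges a.s. Since $C$ is bounded on $K$, the nondecreasing sum is a.s.\ bounded. It therefore converges, and so does $C(w_t)$.

Fix $\varepsilon>0$ and let $U=\{\|\nabla C\|>\varepsilon\}$. Convergence of the sum implies
\begin{equation}\label{eq:time}
\sum_{t:\,w_t\in U}\gamma_t<\infty\quad\text{a.s.}
\end{equation}
By (F2), choose a smooth $f$ with support in $U$ that equals $1$ on $\{\|\nabla C\|\ge2\varepsilon\}$. The function $\langle\nabla f,\nabla C\rangle$ is bounded on $K$ and vanishes outside $U$, so by \eqref{eq:time} the sum in $S_t(f)$ converges absolutely a.s. By Proposition~\ref{prop:drift}, $f(w_t)$ then converges a.s.

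The limit is $0$, because \eqref{eq:time} and $\sum_t\gamma_t=\infty$ force $w_t\notin U$ for infinitely many $t$. Hence, a.s., for all large $t$ we have $f(w_t)\ne1$, and so $\|\nabla C(w_t)\|<2\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\ldots$ completes the proof.
\end{proof}

\section{Variants of the Hypotheses}\label{sec:variants}

\textbf{Locally Defined Retractions.} Suppose $R$ is defined only on an open neighborhood of the zero section, and the iterates are well defined. By compactness, this neighborhood contains $\{(w,v):w\in K,\ \|v\|\le\delta\}$ for some $\delta>0$. In the proof of Proposition~\ref{prop:step}, split at $\|v\|=\delta$. The constant for long steps becomes $2a/\delta^2+b/\delta$, and nothing else changes.

\textbf{Dependent Noise.} The proof uses the $h_t$ only through \eqref{eq:noise}. Theorem~\ref{thm:main} therefore holds for any filtration and any $\F_{t+1}$-measurable directions $h_t\in\T_{w_t}\M$ that satisfy \eqref{eq:noise}, provided that $w_0$ is $\F_0$-measurable, the iterates stay in $K$, and (A1) holds.

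\textbf{Bounds That Depend on the Trajectory.} The set $K$ and the constant $A$ may be random. To be precise, drop (A2) and let $m(w)=\E\|H(\zeta,w)\|^2$. Then the conclusion of Theorem~\ref{thm:main} holds a.s.\ on the event that $\{w_t\}$ is relatively compact and $\sup_t m(w_t)<\infty$.

To see this, take increasing compact sets $K_n$ whose interiors cover $\M$, and let $D_n=\{w\in K_n:m(w)\le n\}$. The event in question is the union of the events $\Omega_n=\{w_t\in D_n\text{ for all }t\}$. In the proof of Proposition~\ref{prop:drift}, replace $\xi_t$ by $0$ unless $w_t\in D_n$, and replace $r_t$ by $0$ unless $w_t,w_{t+1}\in D_n$. Since $\{w_t\in D_n\}\in\F_t$, the new $\xi_t$ are martingale differences, and both moment bounds hold with $K=K_n$ and $A^2=n$. No term is altered on $\Omega_n$, so $S_t(f)$ converges a.s.\ on $\Omega_n$. The proof of Theorem~\ref{thm:main} then applies to almost every trajectory in $\Omega_n$.

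\end{document}
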